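# The Limit of Linear Feedback Design for Finite-time Stabilization of Discrete Mean-field Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how conservative a tractable linear design for stochastic finite-time stabilization must be. Consider a linear discrete mean-field system with $n$ states, multiplicative noise and known coefficients. A Lyapunov-type linear matrix inequality (LMI) gives time-varying gains whose mean-square transient bound is within a factor $n$ of that of any causal controller. The main theorem shows that this exponent is optimal. Unless P = NP, for no fixed $\delta>0$ can a polynomial-time procedure return a linear controller, even a time-varying one of arbitrary order, within a factor $n^{1-\delta}$ of the best constant gain. This holds already for time-invariant systems with one state-dependent noise and identity weights, and it implies that non-fragile finite-time stabilization is NP-hard. In contrast, for known coefficients and the larger class of controllers that are linear in the initial state but may depend on the past noise, stabilizability is equivalent to an LMI of polynomial size. Its solution can be implemented from state measurements alone, and an example shows that it can beat every linear controller by a factor $n/16$.

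## I. Introduction

Mean-field stochastic systems describe an individual whose motion depends on the average behavior of a population. For linear discrete mean-field stochastic (LDMFS) systems, linear-quadratic control and mean-square stabilization are well understood. Both reduce to Riccati equations, and linear feedback from the state and its mean suffices [6], [7].

Finite-time stability, understood here in the boundedness sense, asks something different. The weighted second moment must stay below a threshold at every instant of a finite interval and for every initial state in an ellipsoid. For deterministic systems, Amato, Ariola and Cosentino [3] obtained necessary and sufficient conditions from the state transition matrix (STM) and from a difference Lyapunov inequality, and used them for LMI design. For Itô systems, the design conditions in [4], [5] are sufficient ones. For discrete stochastic systems, Zhang, Deng and Zhang [2] gave exact STM criteria for analysis, but only sufficient LMIs for design.

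Zhang, Deng and Shi [1] extended the STM method to LDMFS systems with randomly occurring gain perturbations. Since their STMs grow exponentially with the horizon, they compressed them by a block trace into a forward Lyapunov recursion. Their aim was a design criterion that is both exact and tractable. The compression is in fact not exact (Remark 3.1). This leaves open whether such a criterion exists and, if it does not, how much conservatism is unavoidable.

Two lines of work are close to these questions. First, for a prescribed initial distribution, control with multiplicative noise and quadratic constraints is a semidefinite program in the second moments [8], [9]. Tractable affine policies for related robust problems appear in [10]. We use the moment method, but here one controller must serve all initial states. Second, NP-hardness is known for stabilization with bounded gains [11] and by static output feedback [12], [13]. Li and Zhou [14] found the optimal approximation exponent for evaluating the transient peak of a given deterministic matrix over an unbounded horizon. In our hard instances the whole state is measured, the gains are unconstrained, the horizon is at most $n$, and any given linear controller is easy to evaluate.

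The contributions are the following. The *level* of a controller is its worst mean-square amplification over the horizon.

- For each fixed $\delta\in(0,1)$, it is NP-hard to distinguish systems on which a constant gain has level at most $\gamma$ from systems on which every linear controller has level above $n^{1-\delta}\gamma$ (Theorem 5.1). The non-fragile problem of [1] is NP-hard as well.
- For known coefficients, a forward Lyapunov LMI gives time-varying gains that lose at most a factor $n$ against all causal controllers (Theorem 4.1). Thus, unless P = NP, the optimal approximation exponent for time-varying linear design is exactly one.
- For known coefficients, stabilizability by a controller that is linear in the initial state, with noise-dependent coefficients, is equivalent to an LMI of polynomial size (Theorem 3.1). The resulting controller feeds back the random STM. It matches the level of any linear controller and can improve on all of them by a factor of order $n$.

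Section II gives the definitions. Sections III and IV present the two designs, and Section V proves the lower bound. Section VI contains an example and Section VII concludes. The remaining proofs are in the Appendix.

*Notation.* $\mathcal N_T=\{0,\dots,T\}$, and $\mathcal E$ is expectation. $M'$ and $M^+$ are the transpose and the Moore–Penrose inverse. The operator $\operatorname{vec}$ stacks columns, and $\otimes$ is the Kronecker product. Symmetric matrices are compared in the semidefinite order. We write $(x;y)$ for a stacked vector, $x(i)$ for a coordinate, and $e_i$ for a standard basis vector. The second moment of $x$ is $\mathcal E(xx')$.

## II. Preliminaries

Consider the LDMFS system

$$
\begin{aligned}
x_{k+1}={}&A_{1,k}x_k+A_{2,k}\mathcal Ex_k+B_ku_k\\
&+(C_{1,k}x_k+C_{2,k}\mathcal Ex_k+D_ku_k)w_k,\qquad k\in\mathcal N_{T-1},
\end{aligned}\tag{1}
$$

with deterministic $x_0=\xi\in\mathbb R^n$ and input $u_k\in\mathbb R^m$. The scalars $w_k$ are independent, with mean zero and variance one. Put $\mathcal F_k=\sigma(w_0,\dots,w_{k-1})$. If $a$ and $b$ are square-integrable and $\mathcal F_k$-measurable, then

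$$
\mathcal E[(a+bw_k)(a+bw_k)']=\mathcal E(aa')+\mathcal E(bb').\tag{2}
$$

A *controller* assigns to each $\xi$ a sequence of square-integrable, $\mathcal F_k$-measurable inputs $u_k$.

**Definition 2.1.** Let $0<\epsilon_1\le\epsilon_2$ and $R_k>0$. A controller *finite-time stabilizes* (1) with respect to $(\epsilon_1,\epsilon_2,T,\{R_k\})$ if

$$
\xi'R_0\xi\le\epsilon_1\ \Longrightarrow\ \mathcal E(x_k'R_kx_k)\le\epsilon_2,\qquad k\in\mathcal N_T .\tag{3}
$$

Its *level* is

$$
\sup_{\xi\ne0}\ \max_{k\in\mathcal N_T}\ \frac{\mathcal E(x_k'R_kx_k)}{\xi'R_0\xi}.
$$

**Definition 2.2.** With deterministic gains independent of $\xi$, a controller is called

- *constant* if $u_k=K_1x_k+K_2\mathcal Ex_k$;
- *memoryless* if $u_k=K_{1,k}x_k+K_{2,k}\mathcal Ex_k$;
- *linear* if $u_k=\sum_{j\le k}K_{k,j}x_j$.

It is a *superposition controller* if $u_k=U_k\xi$, where $U_k$ is a square-integrable, $\mathcal F_k$-measurable random matrix that does not depend on $\xi$. The infimal levels over these four classes are denoted by $\gamma_c,\gamma_m,\gamma_l,\gamma_s$. The infimal level over all controllers is $\gamma_*$.

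Under linear feedback, $\mathcal Ex_k$ is a fixed linear function of $x_0$. The linear class therefore contains mean-field feedback, as well as linear dynamic controllers of every order. Hence

$$
1\le\gamma_*\le\gamma_s\le\gamma_l\le\gamma_m\le\gamma_c .
$$

A controller of level at most $\epsilon_2/\epsilon_1$ satisfies (3). Conversely, given a controller satisfying (3), restrict it to $\xi'R_0\xi=\epsilon_1$ and extend it by positive scaling. The result has level at most $\epsilon_2/\epsilon_1$, and controllers of the four classes are unchanged by this operation. It is thus enough to study levels.

The non-fragile problem of [1] asks for a constant controller that ensures (3) when the applied input is

$$
u_k^F=K_1x_k+K_2\mathcal Ex_k+\alpha_kMF_k(N_1x_k+N_2\mathcal Ex_k).\tag{4}
$$

Here the $\alpha_k$ are independent Bernoulli variables of mean $\bar\alpha$, independent of the noise, and the unknown matrices $F_k$ satisfy $F_k'F_k\le I$. We return to (4) in Corollary 5.1.

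**Lemma 2.1.** If $Z=\begin{bmatrix}S&Y'\\Y&W\end{bmatrix}\ge0$ and $0\le\Sigma\le S$, then

$$
\begin{bmatrix}I\\YS^+\end{bmatrix}\Sigma\begin{bmatrix}I\\YS^+\end{bmatrix}'\le Z .
$$

**Proof.** By the generalized Schur complement [15], $Z\ge0$ implies $YS^+S=Y$ and $YS^+Y'\le W$. This proves the case $\Sigma=S$, and the general case follows by monotonicity. $\square$

## III. State Transition Matrix Feedback and Finite-time Stabilization

Under a superposition controller we have $x_k=X_k\xi$, where the random STM satisfies $X_0=I_n$ and

$$
\begin{aligned}
X_{k+1}={}&A_{1,k}X_k+A_{2,k}\mathcal EX_k+B_kU_k\\
&+(C_{1,k}X_k+C_{2,k}\mathcal EX_k+D_kU_k)w_k .
\end{aligned}\tag{5}
$$

The level is at most $\gamma$ if and only if $\mathcal E(X_k'R_kX_k)\le\gamma R_0$ for all $k$. Unlike (1), system (5) has a single initial condition, so the moment method of [8] can be applied to it.

For a matrix $S$ of order $n^2$ with $n\times n$ blocks $S_{ij}$, define

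$$
\operatorname{Tr}_R(S)=\big[\operatorname{tr}(RS_{ij})\big]_{i,j=1}^n .
$$

Then $\operatorname{Tr}_R(\operatorname{vec}X\,(\operatorname{vec}X)')=X'RX$. In particular, for $R>0$ the linear map $\operatorname{Tr}_R$ preserves the semidefinite order. Set

$$
\begin{aligned}
\mathcal A_k&=[\,I_n\otimes A_{1,k}\quad I_n\otimes B_k\,],\\
\mathcal C_k&=[\,I_n\otimes C_{1,k}\quad I_n\otimes D_k\,],\\
\bar{\mathcal C}_k&=[\,I_n\otimes(C_{1,k}+C_{2,k})\quad I_n\otimes D_k\,].
\end{aligned}
$$

**Theorem 3.1.** Let $\gamma=\epsilon_2/\epsilon_1$. The following are equivalent.

**(a)** Some superposition controller finite-time stabilizes (1) with respect to $(\epsilon_1,\epsilon_2,T,\{R_k\})$.

**(b)** For $k\in\mathcal N_T$ there are matrices $\bar X_k\in\mathbb R^{n\times n}$, $\bar U_k\in\mathbb R^{m\times n}$ and symmetric matrices $Z_k,V_k$ of order $n(n+m)$ such that

$$
\begin{cases}
\bar X_0=I_n,\quad \bar X_{k+1}=(A_{1,k}+A_{2,k})\bar X_k+B_k\bar U_k,& k<T,\\[3pt]
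Z_k=\begin{bmatrix}S_k&Y_k'\\Y_k&W_k\end{bmatrix}\ge0,\quad \begin{bmatrix}V_k&\zeta_k\\\zeta_k'&1\end{bmatrix}\ge0,& k\le T,\\[3pt]
S_{k+1}\ge\mathcal A_kZ_k\mathcal A_k'+\mathcal C_kZ_k\mathcal C_k'+\bar{\mathcal C}_kV_k\bar{\mathcal C}_k',& k<T,\\[3pt]
\bar X_k'R_k\bar X_k+\operatorname{Tr}_{R_k}(S_k)\le\gamma R_0,& k\le T,
\end{cases}\tag{6}
$$

where $S_k$ has order $n^2$ and $\zeta_k=(\operatorname{vec}\bar X_k;\operatorname{vec}\bar U_k)$.

Moreover, if (b) holds, then the following controller has level at most $\gamma$. It starts from $X_0=I_n$ and measures only the states.

$$
\begin{cases}
\operatorname{vec}U_k=\operatorname{vec}\bar U_k+Y_kS_k^+\operatorname{vec}(X_k-\bar X_k),\qquad u_k=U_kx_0,\\
\Phi_k=A_{1,k}X_k+A_{2,k}\bar X_k+B_kU_k,\\
\Psi_k=C_{1,k}X_k+C_{2,k}\bar X_k+D_kU_k,\\
\hat w_k=(\Psi_kx_0)^+(x_{k+1}-\Phi_kx_0),\qquad X_{k+1}=\Phi_k+\Psi_k\hat w_k .
\end{cases}\tag{7}
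$$

**Proof.** See the Appendix.

By a Schur complement in its last line, (6) consists of linear equations and $O(T)$ LMIs of order $O(n(n+m))$.

**Remark 3.1.** The second moment of $\operatorname{vec}X$ has two partial traces. The sum of its diagonal blocks is $\mathcal E(XX')$, whereas $\operatorname{Tr}_I$ gives $\mathcal E(X'X)$. The recursion of [1] propagates a matrix of the first kind, but the level is determined by the second. Their largest eigenvalues need not agree.

For example, take $n=T=1$, $R_k=1$, $A_2=C_2=1$, and all other coefficients zero. Then $x_1=(1+w_0)\xi$, so the level is $2$. The recursion of [1] gives $\bar P_1=I_2$ and accepts $\epsilon_2=\epsilon_1$. Hence Theorems 4.1 and 4.2 of [1] do not hold as stated. No result of [1] is used below.

**Remark 3.2.** Without noise, $\Psi_k=0$ and (7) becomes the linear controller $u_k=\bar U_kx_0$. Then $\gamma_l=\gamma_s$, and (6) is an exact criterion for linear design, in line with the deterministic theory [3]. The obstruction in Section V is therefore caused by the noise.

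## IV. Lyapunov-type Design of Linear Controllers

A forward Lyapunov recursion does give a valid design if its trace is bounded in place of its largest eigenvalue. This is the moment method with initial second moment $R_0^{-1}$. Put

$$
\begin{aligned}
\bar A_k&=[\,A_{1,k}+A_{2,k}\quad B_k\,],&\hat A_k&=[\,A_{1,k}\quad B_k\,],\\
\bar C_k&=[\,C_{1,k}+C_{2,k}\quad D_k\,],&\hat C_k&=[\,C_{1,k}\quad D_k\,].
\end{aligned}
$$

Consider the following LMIs in a scalar $\tau$ and symmetric matrices $\bar Z_k,\hat Z_k$ of order $n+m$:

$$
\begin{cases}
\bar Z_k=\begin{bmatrix}\bar P_k&\bar Y_k'\\\bar Y_k&\bar W_k\end{bmatrix}\ge0,\quad
\hat Z_k=\begin{bmatrix}\hat P_k&\hat Y_k'\\\hat Y_k&\hat W_k\end{bmatrix}\ge0,&k\le T,\\[3pt]
\bar P_0\ge R_0^{-1},\quad \bar P_{k+1}\ge\bar A_k\bar Z_k\bar A_k',&k<T,\\[3pt]
\hat P_{k+1}\ge\hat A_k\hat Z_k\hat A_k'+\hat C_k\hat Z_k\hat C_k'+\bar C_k\bar Z_k\bar C_k',&k<T,\\[3pt]
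\operatorname{tr}[R_k(\bar P_k+\hat P_k)]\le\tau,&k\le T.
\end{cases}\tag{8}
$$

**Theorem 4.1.** For system (1) the following hold.

**(i)** If (8) holds, the memoryless controller with $K_{1,k}=\hat Y_k\hat P_k^+$ and $K_{2,k}=\bar Y_k\bar P_k^+-K_{1,k}$ has level at most $\tau$.

**(ii)** If any controller has level at most $\gamma$, then (8) is feasible with $\tau=n\gamma$. Hence $\gamma_m\le n\gamma_*$.

**(iii)** For rational data, a memoryless controller of level at most $(n+1)\gamma_*$ can be computed in time polynomial in $T$ and the bit size of the data.

**Proof.** See the Appendix.

## V. The Limit of Linear Design

One might hope to reduce the loss in Theorem 4.1 by richer Lyapunov functions, slack variables or dynamic controllers. We now show that, unless P = NP, no polynomial-time method improves its exponent. It suffices to consider

$$
x_{k+1}=Ax_k+Bu_k+Cx_kw_k,\qquad R_k=I_n.\tag{9}
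$$

Let $r\ge2$ be even and $d=2^r$. Index the coordinates of $\mathbb R^d$ by $\mathbb F_2^r$, and let $H_{ij}=(-1)^{i\cdot j}/\sqrt d$ be the Hadamard matrix. Then $H=H'=H^{-1}$. For diagonal $\Delta$, every diagonal entry of $H\Delta H$ equals $(\operatorname{tr}\Delta)/d$.

The idea is as follows. A controller splits a signal $g$ into $u=Kg$ and $H(g-u)$, and every coordinate of both parts must be small. If $g$ has a diagonal second moment, $K=0$ achieves this. If $Hg$ has a diagonal second moment, $K=I$ does. No gain serves all signals of both kinds, because

$$
\operatorname{tr}K+\operatorname{tr}[H(I-K)H]=d.\tag{10}
$$

The gain thus acts as a Boolean variable. Trace arguments with Hadamard matrices are classical for projection constants and go back to Sobczyk [16].

A clause will only force signals in a third of the coordinates, whereas (10) involves all of them. The first lemma spreads any such third over all coordinates at small cost. It rests on the small-bias sets of Alon, Goldreich, Håstad and Peralta [17] and the standard expander mixing argument [18].

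Let $q$ be the least power of two with $q\ge2r^3$, and put $\theta=1/(rq)$. Let $\Pi_h$ be the permutation matrix of $i\mapsto i+h$.

**Lemma 5.1.** One can construct $h_1,\dots,h_{q^2}\in\mathbb F_2^r$, in time polynomial in $r$, such that

$$
Q=\Big(I+\theta^2\sum_{t=1}^{q^2}\Pi_{h_t}\Big)^r
$$

has column sums at most $2$, and every $S\subseteq\mathbb F_2^r$ with $|S|\ge d/3$ satisfies

$$
\sum_j\Big(\max_{i\in S}Q_{ji}\Big)^{-1/2}\le7rqd .\tag{11}
$$

**Proof.** See the Appendix.

The second lemma realizes $Q$ with a single noise. Let $\mu$ be a positive integer with $3\mu\le d$, and put $p=3\mu d$ and $\ell=r(q^2+12)$. A vector $\sigma\in\mathbb R^p$ is divided into $3\mu$ blocks $\sigma^a\in\mathbb R^d$.

**Lemma 5.2.** One can construct matrices $A^{(t)},C^{(t)}$, $1\le t\le\ell$, of order $2p$ and with entries in $\{0,1,\pm\frac12,\theta\}$, such that the chain $y^t=(A^{(t)}+C^{(t)}w_t)y^{t-1}$ has the following properties.

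**(i)** $C^{(t+1)}C^{(t)}=0$ for $t<\ell$, and $C^{(\ell)}=0$.

**(ii)** If the chain starts at any index $t_0$ from a deterministic vector, then $\mathcal E\|y^t\|^2\le4\|y^{t_0}\|^2$ for $t\ge t_0$.

**(iii)** If $y^0=(\sigma;0)$ is deterministic, the upper half of $y^\ell$ has a diagonal second moment $\Delta$, with entries

$$
\Delta(a,j)=\sum_iQ_{ji}\,\sigma^a(i)^2 .
$$

**Proof.** See the Appendix.

Now take a 3SAT formula with $\mu$ clauses and $\nu\le3\mu$ variables. The index $a$ runs over its $3\mu$ occurrences of literals. We build a system of the form (9) whose state has the blocks

$$
s\in\mathbb R^d,\quad y^0,\dots,y^\ell\in\mathbb R^{2p},\quad f,g\in\mathbb R^{\nu d},\quad b,z\in\mathbb R^{2\nu d},\quad o\in\mathbb R .
$$

The vectors $g$ and $b$ have sub-blocks $g^v\in\mathbb R^d$ and $b^v\in\mathbb R^{2d}$ for each variable $v$. The input consists of $u^{c,1},u^{c,2}\in\mathbb R^d$ for each clause $c$, and $u^v\in\mathbb R^d$ for each variable $v$.

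Define $\sigma(s,u)\in\mathbb R^p$ by assigning to the three occurrences in clause $c$ the blocks

$$
u^{c,1},\qquad u^{c,2},\qquad\sqrt d\,s-u^{c,1}-u^{c,2}.
$$

Define $\Lambda:\mathbb R^p\to\mathbb R^{\nu d}$ by

$$
(\Lambda\sigma)^v=\sum_{a\text{ an occurrence of }v}\sigma^a+\sum_{a\text{ an occurrence of }\neg v}H\sigma^a .
$$

Since $H$ is orthogonal, $\|\Lambda\|^2\le3\mu$. Let $J$ be the shift $(Jz)(i)=z(i+1)$, with last coordinate zero. The system is

$$
\begin{cases}
s_{k+1}=0,\qquad y^0_{k+1}=(\sigma(s_k,u_k);0),\\
y^t_{k+1}=(A^{(t)}+C^{(t)}w_k)\,y^{t-1}_k,\qquad1\le t\le\ell,\\
f_{k+1}=[\,\Lambda\ \ 0\,]\,y^\ell_k\,w_k,\qquad g_{k+1}=f_kw_k,\\
b^v_{k+1}=\big(u^v_k\,;\,H(g^v_k-u^v_k)\big),\\
z_{k+1}=Jz_k+b_kw_k,\qquad o_{k+1}=\sqrt d\,z_k(1).
\end{cases}\tag{12}
$$

Its dimension is $n=d+2p(\ell+1)+6\nu d+1$. We take $T=\ell+5+2\nu d\le n$.

**Lemma 5.3.** If the formula is satisfiable, some constant feedback $u_k=Kx_k$ gives $x_k=0$ for $k>T$ and

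$$
\mathcal E\|x_k\|^2\le12(\ell+6)\mu d\,\|\xi\|^2\qquad\text{for all }k\text{ and }\xi .
$$

**Proof.** Fix a satisfying assignment and choose one true occurrence in each clause. Set each of $u^{c,1},u^{c,2}$ equal to $\sqrt d\,s$ or $0$ so that $\sigma^a=\sqrt d\,s$ for the chosen occurrences and $\sigma^a=0$ for the others. Set $u^v=0$ if $v$ is true, and $u^v=g^v$ if $v$ is false.

Regard $(z,o)$ as one block, so that there are $\ell+6$ blocks. An initial state supported in one block occupies one block at a time. It moves forward and is shifted out by time $T+1$.

First let $\xi$ be a unit vector in a block other than $s$. The chain multiplies the mean square by at most $4$, and $\Lambda$ multiplies it by at most $3\mu$. The steps $f\to g\to b\to z$ preserve it. In the last block $\|z\|$ does not increase, and $\|Jz\|^2+d\,z(1)^2\le d\|z\|^2$. Thus $\mathcal E\|x_k\|^2\le12\mu d$.

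Next let $\xi$ be a unit vector in the block $s$. Then $\|\sigma\|^2=\mu d$, and the mean square in the chain is at most $4\mu d$. By Lemmas 5.1 and 5.2, $\Delta$ is diagonal, is supported on true occurrences, and has trace at most $2\mu d$.

When the signal reaches $g$, the second moment of $g^v$ is therefore $\Delta^v$ if $v$ is true and $H\Delta^vH$ if $v$ is false. Here the $\Delta^v$ are diagonal and $\sum_v\operatorname{tr}\Delta^v\le2\mu d$. In both cases, one half of $b^v$ is zero at the next step and the other half has second moment $H\Delta^vH$. So each coordinate of $b$ has mean square at most $2\mu$. It follows that each of $f,g,b,z,o$ has mean square at most $2\mu d$, and $\mathcal E\|x_k\|^2\le4\mu d$.

For general $\xi$, sum over the $\ell+6$ blocks and apply the Minkowski and Cauchy–Schwarz inequalities. $\square$

**Lemma 5.4.** If the formula is unsatisfiable, every linear controller for (12) has level at least $(d/(42rq))^2$.

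**Proof.** Fix a linear controller of level $\gamma$. Let $\xi^i$ be the initial state with $s=e_i$ and all other blocks zero.

*Step 1: the clauses select complementary literals.* For an occurrence $a$, let

$$
S_a=\{\,i:\ \sigma(s_0,u_0)^a(i)\ge\sqrt d/3\ \text{ when }\xi=\xi^i\,\}.
$$

The three blocks of a clause sum to $\sqrt d\,e_i$, so its three sets $S_a$ cover $\mathbb F_2^r$. Call $a$ *heavy* if $|S_a|\ge d/3$. Every clause has a heavy occurrence. If no two heavy occurrences were complementary, making them all true would satisfy the formula. Hence some variable $v$ has a heavy occurrence $a_+$ of $v$ and a heavy occurrence $a_-$ of $\neg v$.

*Step 2: memory does not help.* Put $\kappa=\ell+3$. Write $u_\kappa=Kx_\kappa+\tilde u$, where $K=K_{\kappa,\kappa}$ and $\tilde u$ is $\mathcal F_{\kappa-1}$-measurable. Let $\Theta$ consist of the rows of $A+BK$ that belong to $b$. Then $b_{\kappa+1}$ is the sum of an $\mathcal F_{\kappa-1}$-measurable vector and $\Theta Cx_{\kappa-1}w_{\kappa-1}$. Two applications of (2) give

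$$
\mathcal E(b_{\kappa+1}b_{\kappa+1}')\ \ge\ \Theta C^2\,\mathcal E(x_{\ell+1}x_{\ell+1}')\,(\Theta C^2)' .\tag{13}
$$

By (12) and Lemma 5.2(i), the only nonzero block of $C^2x$ is its $g$-block, which equals $[\,\Lambda\ \ 0\,]y^\ell$. The vector $y^\ell_{\ell+1}$ is the output of the chain started from the deterministic vector $y^0_1=(\sigma(s_0,u_0);0)$. So its upper half has the diagonal second moment $\Delta$ of Lemma 5.2(iii).

Let $K_v$ be the block of $K$ from $g^v$ to $u^v$. The block of $\Theta$ from $g^v$ to $b^v$ is $(K_v\,;H(I-K_v))$. The map $\Lambda$ sends the basis vectors with indices $(a_+,j)$ and $(a_-,j)$ to $e_j$ and $He_j$ in block $v$. Keeping one diagonal entry of $\Delta$ in (13), we obtain for every $j$

$$
\begin{aligned}
\max_t\mathcal E\,b_{\kappa+1}(t)^2&\ge\Delta(a_+,j)\,(K_v)_{jj}^2,\\
\max_t\mathcal E\,b_{\kappa+1}(t)^2&\ge\Delta(a_-,j)\,[H(I-K_v)H]_{jj}^2 .
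\end{aligned}\tag{14}
$$

*Step 3: later inputs cannot cancel the signal.* By (2),

$$
\mathcal E\,z_{k+1}(t)^2=\mathcal E\,z_k(t+1)^2+\mathcal E\,b_k(t)^2,
$$

where $z_k(2\nu d+1)=0$. Hence $\mathcal E\,o_{\kappa+2+t}^2\ge d\,\mathcal E\,b_{\kappa+1}(t)^2$ for $1\le t\le2\nu d$. These times are at most $T$, so the left sides of (14) are at most $\gamma/d$.

*Step 4: the trace.* If $\xi=\xi^i$ with $i\in S_a$, then $\Delta(a,j)\ge dQ_{ji}/9$. The matrix $K_v$ does not depend on $i$, so we may choose the best $i$ separately for each $j$. This yields

$$
|(K_v)_{jj}|\le\frac{3\sqrt\gamma}{d}\Big(\max_{i\in S_{a_+}}Q_{ji}\Big)^{-1/2}.
$$

By (11), $|\operatorname{tr}K_v|\le21rq\sqrt\gamma$. The same argument with $a_-$ gives $|\operatorname{tr}[H(I-K_v)H]|\le21rq\sqrt\gamma$. Identity (10) now gives $d\le42rq\sqrt\gamma$. $\square$

**Theorem 5.1.** Fix $\delta\in(0,1)$. Given a system (9) with rational coefficients, a horizon $T\le n$, and positive rationals $\gamma_Y,\gamma_N$ with $\gamma_N\ge n^{1-\delta}\gamma_Y$, it is NP-hard to distinguish the following cases.

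**(Y)** Some constant feedback $u_k=Kx_k$ has level at most $\gamma_Y$ and gives $x_k=0$ for all $k>T$.

**(N)** Every linear controller has level greater than $\gamma_N$.

This remains true when all numerators and denominators in $A,B,C$ are at most $n$ in absolute value.

**Proof.** Use (12) with

$$
\gamma_Y=12(\ell+6)\mu d,\qquad\gamma_N=\Big(\frac d{43rq}\Big)^2 .
$$

By Lemmas 5.3 and 5.4, a satisfiable formula gives (Y) and an unsatisfiable one gives (N). The entries of $A,B,C$ lie in $\{0,\pm1,\pm\frac12,\theta,\sqrt d,\pm1/\sqrt d\}$, and $\sqrt d$ and $1/\theta$ are integers not exceeding $n$.

We have $q<4r^3$, $\ell=O(r^7)$ and $n=O(\mu r^7d)$. Hence, for an absolute constant $c_0>0$,

$$
\frac{\gamma_N}{\gamma_Y}\ge\frac{c_0\,n}{\mu^2r^{22}} .\tag{15}
$$

Choose the least even $r\ge r_0$ with $2^r\ge(3\mu)^{3/\delta}$, where $r_0$ depends only on $\delta$. Then $3\mu\le d$, and the construction takes time polynomial in $\mu$. Also $\mu^2\le n^{2\delta/3}$ and $r\le\log_2n$. For $r_0$ large enough, the right side of (15) exceeds $\max\{4,n^{1-\delta}\}$. $\square$

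**Corollary 5.1.** Fix $\delta\in(0,1)$ and suppose that P ≠ NP.

**(i)** No polynomial-time procedure always returns the gains of a linear controller of level at most $n^{1-\delta}\gamma_c$.

**(ii)** Every polynomial-time decidable sufficient condition for finite-time stabilizability by a linear controller rejects some instance with $n^{1-\delta}\gamma_c\le\epsilon_2/\epsilon_1$.

**(iii)** For each fixed $\bar\alpha\in[0,1]$, non-fragile finite-time stabilizability under (4) is NP-hard, and so is not decidable in polynomial time. This holds even for $M=n^{-2}I_m$ and $N_1=N_2=I_n$.

**Proof.** (i) Under a linear controller, the stacked vector $(x_0;\dots;x_k)$ of (9) obeys a linear recursion. A Lyapunov recursion therefore computes each $\mathcal E(X_k'X_k)$ exactly in polynomial time. Testing whether the returned controller has level at most $\gamma_N$ would separate (Y) from (N).

(ii) Take $\epsilon_2/\epsilon_1=\gamma_N$. The condition rejects every instance of (N), so it cannot accept every instance of (Y).

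(iii) Use the instances constructed above, with $\epsilon_2/\epsilon_1=\gamma_N\ge4\gamma_Y$. In case (N), stabilization already fails for $F_k=0$.

In case (Y), take $K_1=K$ and $K_2=0$, and put $\beta=\max_{k\le T}(\mathcal E\|x_k\|^2)^{1/2}$. Since $\|B\|\le2$, the perturbation adds to $x_{k+1}$ a term of $L^2$ norm at most $4n^{-2}\beta$. This term is independent of $w_{k+1},w_{k+2},\dots$. Lemma 5.3 applies from any starting time, so variation of constants gives

$$
\beta\le\sqrt{\gamma_Y}\,\big(\|\xi\|+4Tn^{-2}\beta\big).
$$

Here $T\le n$, $\gamma_Y\le3n$ and $n\ge192$. The coefficient of $\beta$ on the right is thus at most $1/2$, and $\beta^2\le4\gamma_Y\|\xi\|^2$ for every admissible sequence $F_k$. $\square$

**Remark 5.1.** Taking $r=2\lceil\sqrt\mu\,\rceil$ gives instances of size $2^{O(\sqrt\mu)}$, and (15) gives a gap of at least $c_0n/(\log_2n)^{26}$. The exponential time hypothesis excludes $2^{o(\mu)}$ algorithms for 3SAT [19]. Under that hypothesis, even the factor $n/(\log_2n)^{27}$ cannot be guaranteed in polynomial time for all large $n$. Theorem 4.1 is then optimal up to a power of $\log n$.

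## VI. Verification Example

The following family compares the controller of Section III with all linear ones. Let $d=2^r$ and $n=2d$, and write $x=(x^{(1)};x^{(2)})$ with halves in $\mathbb R^d$. Label the $n$ coordinates by binary words of length $r+1$. For $0\le k\le r$, let $G_k$ be the diagonal matrix whose entry is $1$ or $-1$ according as digit $k$ of the label is $0$ or $1$. Consider

$$
\begin{cases}
x_{k+1}=(I+G_kw_k)x_k/\sqrt2,&0\le k\le r,\\
x_{r+2}=\big((x^{(1)}_{r+1}+Hx^{(2)}_{r+1})w_{r+1}\,;\,0\big),\\
x_{r+3}=\big(u_{r+2}\,;\,H(x^{(1)}_{r+2}-u_{r+2})\big),\\
x_{k+1}=x_k,&k\ge r+3 .
\end{cases}
$$

Take $T=r+2+n$. Let $R_k=I$ for $k\le r+2$, and $R_{r+2+i}=I+d\,e_ie_i'$ for $1\le i\le n$. By (2), the second moment of $x_{r+1}$ is the diagonal part of $\xi\xi'$.

The superposition controller $u_{r+2}=Hx^{(2)}_{r+1}w_{r+1}$ gives

$$
x_{r+3}=\big(Hx^{(2)}_{r+1}\,;Hx^{(1)}_{r+1}\big)w_{r+1}.
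$$

Then $\mathcal E\|x_k\|^2=\|\xi\|^2$ at all times, and each coordinate of $x_{r+3}$ has mean square at most $\|\xi\|^2/d$. So (6) is feasible with $\gamma=2$, and the state feedback (7) has level at most $2$.

Now take any linear controller, and let $K$ be its gain from $x^{(1)}_{r+2}$ to $u_{r+2}$. By (2), for $\xi=(e_j;0)$ the $j$th coordinate of $x^{(1)}_{r+3}$ has mean square at least $K_{jj}^2$. For $\xi=(0;e_j)$, the $j$th coordinate of $x^{(2)}_{r+3}$ has mean square at least $[H(I-K)H]_{jj}^2$. By (10), one of these $2d$ diagonal entries is at least $1/2$. The level is therefore at least $d/4$, and

$$
\gamma_s\le2,\qquad\gamma_l\ge n/8 .
$$

For instance, when $n=2048$ and $\epsilon_2=2\epsilon_1$, controller (7) finite-time stabilizes the system, while every linear controller needs $\epsilon_2\ge256\,\epsilon_1$. Since $\gamma_l\le n\gamma_s$ by Theorem 4.1, the separation $n/16$ has the largest possible order. An advantage of nonlinear over linear control for linear plants is also known in $\mathcal L_1$ optimal control [20].

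## VII. Conclusion

For LDMFS systems with known coefficients, time-varying linear controllers can be designed in polynomial time with a loss of order $n$. Unless P = NP, the exponent cannot be lowered, and there is no exact polynomial-time criterion for linear finite-time stabilization. An exact LMI criterion does exist for the larger class of superposition controllers, and it leads to a nonlinear dynamic state feedback.

The two designs do not cover the unknown matrices $F_k$ in (4), for which only hardness is proved. We also give no approximation algorithm restricted to constant gains, and no exact criterion for $\gamma_*$.

## VIII. Appendix

**The proof of Theorem 3.1:**

(a)⇒(b). Take a superposition controller of level at most $\gamma$, and set $U_T=0$. Define

$$
\bar X_k=\mathcal EX_k,\qquad\bar U_k=\mathcal EU_k,\qquad\eta_k=(\operatorname{vec}X_k;\operatorname{vec}U_k)-\zeta_k,
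$$

and let $Z_k=\mathcal E(\eta_k\eta_k')$ and $V_k=\zeta_k\zeta_k'$. The first two lines of (6) hold. From (5),

$$
\operatorname{vec}(X_{k+1}-\bar X_{k+1})=\mathcal A_k\eta_k+(\mathcal C_k\eta_k+\bar{\mathcal C}_k\zeta_k)w_k .
$$

By (2) and $\mathcal E\eta_k=0$, the third line holds with equality. The left side of the fourth line equals $\mathcal E(X_k'R_kX_k)$, which is at most $\gamma R_0$.

(b)⇒(a), and the claim on (7). We treat together the controller (7) and its variant in which $\hat w_k$ is replaced by $w_k$. In the variant, $U_k$ does not depend on $\xi$, so it is a superposition controller.

Fix $\xi$. For both controllers we show by induction that $X_k$ is square-integrable and $\mathcal F_k$-measurable, and that

$$
x_k=X_k\xi,\qquad\mathcal EX_k=\bar X_k,\qquad\operatorname{Cov}(\operatorname{vec}X_k)\le S_k .\tag{16}
$$

This is clear for $k=0$. Assume it for $k$. Then $\mathcal Ex_k=\bar X_k\xi$, so (1) gives

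$$
x_{k+1}=\Phi_k\xi+\Psi_k\xi\,w_k .
$$

Thus $\hat w_k=\pi_kw_k$, where $\pi_k$ is the indicator of $\{\Psi_k\xi\ne0\}$ for (7), and $\pi_k=1$ for the variant. In either case $\pi_k$ is $\mathcal F_k$-measurable and $x_{k+1}=X_{k+1}\xi$.

Define $\eta_k$ as above. Then $\mathcal E\eta_k=0$, and $\mathcal E(\eta_k\eta_k')\le Z_k$ by Lemma 2.1. Moreover,

$$
\operatorname{vec}(X_{k+1}-\bar X_{k+1})=\mathcal A_k\eta_k+\pi_k(\mathcal C_k\eta_k+\bar{\mathcal C}_k\zeta_k)w_k .
$$

This vector has mean zero. By (2) and $\pi_k^2\le1$, its second moment is at most

$$
\mathcal A_kZ_k\mathcal A_k'+\mathcal C_kZ_k\mathcal C_k'+\bar{\mathcal C}_k\zeta_k\zeta_k'\bar{\mathcal C}_k'\le S_{k+1}.
$$

This proves (16). Finally,

$$
\mathcal E(x_k'R_kx_k)=\xi'\big[\bar X_k'R_k\bar X_k+\operatorname{Tr}_{R_k}(\operatorname{Cov}(\operatorname{vec}X_k))\big]\xi\le\gamma\,\xi'R_0\xi.\qquad\square
$$

**The proof of Theorem 4.1:**

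For any controller and initial state, let $m_k$ and $\Sigma_k$ be the mean and covariance of $(x_k;u_k)$, with $u_T=0$. Then

$$
\mathcal Ex_{k+1}=\bar A_km_k,\qquad
\operatorname{Cov}x_{k+1}=\hat A_k\Sigma_k\hat A_k'+\hat C_k\Sigma_k\hat C_k'+\bar C_km_km_k'\bar C_k'.\tag{17}
$$

(i) Let $\xi'R_0\xi=1$, so that $\xi\xi'\le R_0^{-1}\le\bar P_0$. Suppose that $(\mathcal Ex_k)(\mathcal Ex_k)'\le\bar P_k$ and $\operatorname{Cov}x_k\le\hat P_k$, as is true for $k=0$. Lemma 2.1 gives $m_km_k'\le\bar Z_k$ and $\Sigma_k\le\hat Z_k$. By (17), both bounds then hold at time $k+1$. Hence $\mathcal E(x_k'R_kx_k)\le\tau$ for all $k$.

(ii) Run the given controller from each of the $n$ columns of $R_0^{-1/2}$. Let $\bar Z_k$ and $\hat Z_k$ be the sums of $m_km_k'$ and of $\Sigma_k$ over these runs. Then $\bar P_0=R_0^{-1}$, and the recursions in (8) hold with equality by (17). Each run contributes at most $\gamma$ to the trace.

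(iii) We use the following consequence of the ellipsoid method [21], [22]. Suppose the feasible set of a rational semidefinite program contains a known ball of radius $2^{-L}$ and lies in a ball of radius $2^L$. Then a rational feasible point whose value is within $1$ of the optimum can be found in time polynomial in $L$ and the input size, including the center of the inner ball.

At each time $k<T$, delete redundant inputs so that $(B_k;D_k)$ has full column rank. At time $T$, delete all inputs. This does not change $\gamma_*$. The zero input gives a rational solution of (8) of polynomial bit size, with some value $\tau_0$. Add the constraint $\tau\le\tau_0+1$.

The trace constraints bound $\bar P_k$ and $\hat P_k$. For $Z\ge0$ with diagonal blocks $P,W$, and any matrices $F,G$ of suitable size,

$$
GWG'\le2[\,F\ \ G\,]Z[\,F\ \ G\,]'+2FPF'.
$$

Together with the recursions and the rank condition, this bounds $\bar W_k$ and $\hat W_k$. All these bounds have polynomial bit size, which gives the outer ball.

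For the inner ball, choose an integer $c$ of polynomial bit size with

$$
c\ge1+\max_k\big(\|\bar A_k\|^2+\|\hat A_k\|^2+\|\bar C_k\|^2+\|\hat C_k\|^2\big).
$$

Add $\varrho c^kI$ to both $\bar Z_k$ and $\hat Z_k$ in the zero-input solution, and take $\tau=\tau_0+\frac12$. For a small rational $\varrho>0$ of polynomial bit size, every inequality then holds with margin at least $\varrho$. This gives the inner ball.

We thus obtain a rational solution with $\tau\le n\gamma_*+1\le(n+1)\gamma_*$, and (i) gives the gains. $\square$

**The proof of Lemma 5.1:**

Let $\chi:\mathbb F_q\to\mathbb F_2$ be a nonzero $\mathbb F_2$-linear map. Following [17], list the vectors

$$
h(a,b)=\big(\chi(b),\chi(ab),\dots,\chi(a^{r-1}b)\big),\qquad(a,b)\in\mathbb F_q^2 .
$$

The column sums of $Q$ equal $(1+r^{-2})^r\le e^{1/r}<2$.

Put $P=q^{-2}\sum_{a,b}\Pi_{h(a,b)}$. The characters of $\mathbb F_2^r$ form an orthogonal eigenbasis of $P$. For $y=(y_0,\dots,y_{r-1})\ne0$, the eigenvalue is the average of $(-1)^{\chi(b\sum_ty_ta^t)}$ over $(a,b)$. Averaging over $b$ first shows that it equals the fraction of $a\in\mathbb F_q$ with $\sum_ty_ta^t=0$. So it lies in $[0,\lambda]$, where $\lambda=r/q<1$.

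The Cayley graph with these generators is therefore connected. The generators contain a basis, so its diameter is at most $r$. Expanding the power that defines $Q$ gives

$$
Q_{ji}\ge\theta^{2\operatorname{dist}(i,j)}.
$$

Let $O_t$ be the set of vertices at distance greater than $t$ from $S$. Then

$$
0=\mathbf 1_{O_t}'P^t\mathbf 1_S\ge\frac{|O_t||S|}d-\lambda^t\sqrt{|O_t||S|},
$$

so $|O_t|\le3d\lambda^{2t}$. Since $\lambda^2/\theta=r^3/q\le\frac12$, the left side of (11) is at most

$$
\sum_j\theta^{-\operatorname{dist}(j,S)}\le d+\sum_{t\ge0}\theta^{-t-1}|O_t|\le d+\frac{6d}\theta\le7rqd.\qquad\square
$$

**The proof of Lemma 5.2:**

A list $L_1,\dots,L_N$ of $p\times p$ matrices defines a *stage* of $N+1$ links. The first $N$ links and the last link are, respectively,

$$
(A^{(t)},C^{(t)})=\left(I,\begin{bmatrix}0&0\\L_j&0\end{bmatrix}\right),\quad j=1,\dots,N,
\qquad\text{and}\qquad
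\left(\begin{bmatrix}0&I\\0&0\end{bmatrix},0\right).
$$

Every concatenation of stages satisfies (i).

A stage sends $(x;0)$ to $(\sum_jL_jx\,w_{t_j};0)$, where the $w_{t_j}$ are distinct noises independent of $x$. On the second moment of the upper half it therefore acts by $\Sigma\mapsto\sum_jL_j\Sigma L_j'$.

Suppose that $\sum_jL_j'L_j=\rho I$ with $\rho\ge1$. By (2), from any starting point within the stage, the mean square grows by a factor of at most $1+\rho\le2\rho$ before the last link. After the last link, which discards the old upper half, the factor is at most $\rho$.

Since $p\le d^2$, the $p$ coordinates can be labeled by distinct binary words of length $2r$. For each digit, let $G$ be the diagonal matrix with entry $1$ or $-1$ according to that digit, and use a stage with the list $I/2,\,I/2,\,G/2,\,G/2$. This stage has $\rho=1$ and acts by $\Sigma\mapsto(\Sigma+G\Sigma G)/2$. Together, these $2r$ stages replace $\Sigma$ by its diagonal part.

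Follow them by $r$ stages, each with the list

$$
I,\quad\theta(I_{3\mu}\otimes\Pi_{h_1}),\ \dots,\ \theta(I_{3\mu}\otimes\Pi_{h_{q^2}}).
$$

Each of these has $\rho=1+r^{-2}$. It keeps a diagonal second moment diagonal, and multiplies the vector of diagonal entries of each block by $I+\theta^2\sum_t\Pi_{h_t}$. This proves (iii).

The product of all the factors $\rho$ is less than $2$, which proves (ii). The number of links is $10r+r(q^2+2)=\ell$. $\square$
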